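\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\widetilde{D}}

\begin{document}

\title{A Short Proof of the Runtime Bounds for Sequential Estimation of Network Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascade spreads from an unknown vertex of a graph and is seen only through noise. Sridhar and Poor gave a lower bound on the time that any sequential procedure needs to locate the source, and an upper bound on the time taken by a matrix sequential probability ratio test (MSPRT). We give short proofs in which likelihood ratios are compared only at deterministic times. The tools are the weak law of large numbers and Markov's inequality, and the upper bound becomes non-asymptotic, with an explicit constant. The original lower bound needs one correction: its last step tacitly uses a continuity condition. We verify this condition for regular trees and for lattices of every dimension, and show by example that the statement is false without it.
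\end{abstract}

\begin{IEEEkeywords}
Network cascade, sequential estimation, strong converse, Bhattacharyya distance
\end{IEEEkeywords}

\section{Introduction}

An infection, a rumor or a piece of malware can travel from a single node to much of a network before anyone knows where it began. An observer with noisy measurements gains accuracy by waiting, but the cascade grows in the meantime. How long must the observer wait?

Sridhar and Poor \cite{SP} addressed this question with two theorems. They prove their lower bound by changing measure at the stopping time and controlling the running maximum of the log-likelihood ratio, for which they invoke the strong law of large numbers and a lemma of Tartakovsky \cite{T98}. They prove their upper bound through a large-deviation rate function, which has to be shown positive and then balanced against the drift.

In this paper we remove these steps. The event that a procedure has answered correctly by time $t$ is determined by the data up to time $t$. We may therefore change measure at $t$ itself, and no running maximum appears. For the upper bound, one exactly computable moment replaces the rate function. Section \ref{sec:main} contains both proofs in full, and Section \ref{sec:apps} treats trees and lattices. The appendix is not used in either section. It shows that the one change we make to the original statements cannot be avoided.

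\subsection{The cascade and its noisy observations}

We use the model of \cite{SP}. The graph $G$ is infinite, connected and locally finite, with vertex set $V$ and distance $d$. Write $\N_v(t)$ for the ball of radius $t$ about $v$. Fix distinct, mutually absolutely continuous laws $Q_0,Q_1$ on $\mathbb{R}$. Under the measure $\PP_v$, which describes a cascade with source $v$, the observations $y_w(t)$, for $w\in V$ and $t=0,1,\dots$, are independent. The law of $y_w(t)$ is $Q_1$ if $w\in\N_v(t)$ and $Q_0$ otherwise.

The standing assumption of \cite{SP} is that, for $u\ne v$ and $s\ge0$,
\begin{equation}\label{eq:assume}
a_{vu}(s):=|\N_v(s)\setminus\N_u(s)|=a_{uv}(s)\ge1 .
\end{equation}
In particular, $b(s):=|\N_v(s)|$ is the same for all $v$.

\subsection{The sequential testing problem}

The source is known to lie in a set $V_n$ of $n$ vertices. In \cite{SP} this set is a neighborhood of a fixed vertex, but our two theorems allow any set. Let $\mathcal F_t$ be generated by the observations up to time $t$. A procedure $(D,T)$ consists of a stopping time $T$ and an $\mathcal F_T$-measurable output $D(T)\in V_n$, issued when $T<\infty$. Given an integer $R_n\ge0$ and $\alpha\in(0,1)$, the class $\Delta_G(V_n,R_n,\alpha)$ consists of the procedures with
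\begin{equation}\label{eq:class}
\PP_v(D(T)=u)\le\alpha/n
\end{equation}
for all $u,v\in V_n$ such that $d(u,v)>R_n$. The quantity of interest is
\[
T^*:=\inf_{(D,T)\in\Delta_G(V_n,R_n,\alpha)}\ \max_{v\in V_n}\E_v[T].
\]

Throughout, $h:=\log(n/\alpha)$, and $o(1)$ refers to $n\to\infty$ with $\alpha$ fixed. As in \cite{SP}, $g\gtrsim g'$ and $g'\lesssim g$ mean that $\liminf_{\alpha\to0}\liminf_{n\to\infty}g/g'\ge1$. We write $g\approx g'$ if this holds in both directions.

\subsection{Related work}

Shah and Zaman \cite{SZ} studied source estimation from a noiseless snapshot. The sequential problem, the test and the two bounds considered here are due to Sridhar and Poor \cite{SP}. From their proofs we keep the choice of event in the lower bound and the union bound over competing sources in the upper bound. Their sequel \cite{SP2} constrains the expected distance to the source on trees and lattices, and \cite{SRP} treats random spreading.

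The running-maximum argument is the standard one for data that are not identically distributed. Tartakovsky \cite{T24} gives a recent account, in which the counterpart of our continuity condition is hypothesis (12). For i.i.d.\ data there are short lower bounds based on the expected log-likelihood ratio at the stopping time; see the discussion in \cite{ARR}. On trees and lattices that method bounds the mean of a convex function of $T$ from below, so Jensen's inequality points the wrong way for bounding $\E_v[T]$.

The ingredients we use instead are classical. Inequality \eqref{eq:change} is the one behind the strong converse to Stein's lemma \cite[Ch.~4]{Han}. Forr\'e \cite[App.~A.3]{Forre} derives a converse of that type for test supermartingales from a weak law. Inequality \eqref{eq:bhat} is the Bhattacharyya bound \cite{Kailath}, which Baum and Veeravalli \cite{BV} used to control the tail of a multihypothesis stopping time. The error estimate for the MSPRT is Wald's argument \cite{Wald}.

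\section{Bounds on the runtime of optimal tests}\label{sec:main}

We start with the log-likelihood ratios. Put
\[
f_{vu}(t):=\sum_{s=0}^t a_{vu}(s),\qquad f_{vu}(-1):=0 .
\]
Interpolate linearly between integers, and let $F_{vu}$ be the inverse function. Since $f_{vu}(t)\le(t+1)b(t)$, we have $F_{vu}(z)\to\infty$ as $z\to\infty$, uniformly in $u,v$. Rounding $F_{vu}$ to an integer would therefore not affect any asymptotic statement.

Let $\ell:=\log(dQ_1/dQ_0)$, and let $\xi:=\ell(X)-\ell(Y)$ for independent $X\sim Q_1$ and $Y\sim Q_0$. The symmetrized Kullback--Leibler divergence and the Bhattacharyya distance are
\[
\KL:=\E[\xi],\qquad C:=-\log\int\sqrt{dQ_0\,dQ_1}.
\]
We take $\KL$ to be finite, as the lower bound is otherwise vacuous. The Cauchy--Schwarz inequality gives $C>0$, because $Q_0\ne Q_1$. Independence gives $\E[e^{-\xi/2}]=e^{-2C}$, and so $C\le\KL/4$ by Jensen's inequality.

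On $\mathcal F_t$, the product measures $\PP_v$ and $\PP_u$ differ in finitely many coordinates. Exactly $f_{vu}(t)$ of them have law $Q_1$ under $\PP_v$ and $Q_0$ under $\PP_u$, and by \eqref{eq:assume} equally many have the reverse. Pair these coordinates off. Under $\PP_v$, the log-likelihood ratio
\[
Z_{vu}(t):=\log\frac{d\PP_v}{d\PP_u}\Big|_{\mathcal F_t}
\]
is then a sum of $f_{vu}(t)$ independent copies of $\xi$. For every real $x$ and every $A\in\mathcal F_t$,
\begin{align}
\PP_v\big(A\cap\{Z_{vu}(t)\le x\}\big)&\le e^{x}\,\PP_u(A),\label{eq:change}\\
\PP_v\big(Z_{vu}(t)\le x\big)&\le e^{x/2-2Cf_{vu}(t)}.\label{eq:bhat}
\end{align}
The first inequality holds because $d\PP_v/d\PP_u\le e^x$ on the event in question. The second is Markov's inequality for $e^{-Z_{vu}(t)/2}$.

To state the lower bound, define for $0<\theta\le1$
\[
\Phi_n(\theta):=\max_{u,v\in V_n:\ d(u,v)>2R_n}F_{vu}\big(\theta h/\KL\big).
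\]

\begin{theorem}\label{thm:lower}
Suppose that $\log b(R_n)=o(\log n)$. Then for all $\alpha,\theta\in(0,1)$,
\begin{equation}\label{eq:lower}
T^*\ge(1-\alpha-o(1))\,\Phi_n(\theta).
\end{equation}
Consequently $T^*\gtrsim\Phi_n(1)$, provided that for each $\alpha$
\begin{equation}\label{eq:cont}
\lim_{\theta\uparrow1}\ \liminf_{n\to\infty}\ \Phi_n(\theta)/\Phi_n(1)=1 .
\end{equation}
\end{theorem}

Theorem 1 of \cite{SP} asserts $T^*\gtrsim\Phi_n(1)$ without mentioning \eqref{eq:cont}. The proof there also arrives at a factor less than one inside $F_{vu}$, and discards it in its last sentence. Proposition \ref{prop:example} in the appendix shows that the resulting assertion is false under \eqref{eq:assume} alone.

\begin{proof}
The idea is to treat a correct answer by a deadline $t$ as a fixed-sample test between two sources. Pairs with $d(u,v)>2R_n$ exist for large $n$, since $b(2R_n)\le b(R_n)^2<n$. Choose a pair attaining $\Phi_n(\theta)$, and set $t:=\lfloor\Phi_n(\theta)\rfloor$ and $m:=f_{vu}(t)$. Then $m\le\theta h/\KL$ and $m\ge t+1\to\infty$.

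For any procedure satisfying \eqref{eq:class}, let
\[
A:=\{T\le t,\ D(T)\in\N_v(R_n)\}\in\mathcal F_t .
\]
Summing \eqref{eq:class} over outputs gives $\PP_v(T\le t)\le\alpha+\PP_v(A)$. It also gives $\PP_u(A)\le b(R_n)e^{-h}$, because $\N_v(R_n)$ is disjoint from $\N_u(R_n)$. Fix $\gamma\in(\theta,1)$. By \eqref{eq:change} with $x=\gamma h$,
\[
\PP_v(T\le t)\le\alpha+b(R_n)e^{-(1-\gamma)h}+\PP_v\big(Z_{vu}(t)>\gamma h\big).
\]
The right side does not depend on the procedure. Its second term tends to zero by hypothesis. Its third term tends to zero by the weak law of large numbers, since $Z_{vu}(t)$ is a sum of $m$ copies of $\xi$ and $\gamma h\ge(\gamma/\theta)\,m\KL$. Hence
\[
\E_v[T]\ge(t+1)\,\PP_v(T>t)\ge(1-\alpha-o(1))\,\Phi_n(\theta).
\]
For the last claim, divide by $\Phi_n(1)$ and let $n\to\infty$, then $\theta\uparrow1$, then $\alpha\to0$.
\end{proof}

We turn to the MSPRT of \cite{SP}. For $v\in V_n$, let $U_v:=V_n\setminus\N_v(R_n)$ and
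\[
\tau_v:=\inf\{t\ge0:\ Z_{vu}(t)\ge h\text{ for all }u\in U_v\}.
\]
The test stops at $T_n:=\min_v\tau_v$ and outputs a minimizing vertex. We assume that no $U_v$ is empty, since otherwise $T_n=0$.

This test satisfies \eqref{eq:class}. Indeed, if $d(u,v)>R_n$, then $Z_{vu}(t)=-Z_{uv}(t)\le-h$ on $\{\tau_u=t\}$. So \eqref{eq:change} gives $\PP_v(\tau_u=t)\le e^{-h}\PP_u(\tau_u=t)$, and summing over $t$ yields $\PP_v(\tau_u<\infty)\le\alpha/n$.

\begin{theorem}\label{thm:upper}
For all $n\ge2$, $\alpha\in(0,1)$ and $v\in V_n$,
\[
\E_v[T_n]\le\max_{u\in U_v}F_{vu}\Big(\frac{\log n}{C}\Big)+1+\frac{1}{(1-e^{-2C})\sqrt{\alpha n}} .
\]
\end{theorem}

The maximum tends to infinity uniformly in $v$, so the last two terms amount to a factor $1+o(1)$. As $0<C<\KL$, this contains Theorem 2 of \cite{SP}. It needs neither \eqref{eq:cont} nor the finiteness of $\KL$.

\begin{proof}
Let $t_0$ be the ceiling of the maximum, and let $j\ge0$. By \eqref{eq:assume}, $f_{vu}(t_0+j)\ge(\log n)/C+j$ for all $u\in U_v$. If $T_n>t$, then $Z_{vu}(t)<h$ for some $u\in U_v$. A union bound and \eqref{eq:bhat} therefore give
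\begin{equation}\label{eq:tail}
\PP_v(T_n>t_0+j)\le n\sqrt{\frac n\alpha}\;\frac{e^{-2Cj}}{n^2}=\frac{e^{-2Cj}}{\sqrt{\alpha n}} .
\end{equation}
Now use $\E_v[T_n]\le t_0+\sum_{j\ge0}\PP_v(T_n>t_0+j)$.
\end{proof}

\section{Applications to regular trees and lattices}\label{sec:apps}

We first check \eqref{eq:assume} and \eqref{eq:cont} for these graphs. Given $u$, there is an injection $\phi:V\to V$ that sends each vertex to a neighbor farther from $u$. In a regular tree rooted at $u$, pick a child of each vertex. In $\mathbb Z^k$, set $\phi(w)=w+e_1$ if $w_1\ge u_1$ and $\phi(w)=w-e_1$ otherwise.

The map $\phi$ carries $\N_v(s)\setminus\N_u(s)$ into $\N_v(s+1)\setminus\N_u(s+1)$, so $a_{vu}$ is nondecreasing. Since $a_{vu}(0)=1$ and balls of equal radius have equal size, \eqref{eq:assume} holds. Moreover $f_{vu}$ is convex, so $F_{vu}+1$ is concave and vanishes at zero. Thus $\Phi_n(\theta)+1\ge\theta\,(\Phi_n(1)+1)$, which implies \eqref{eq:cont}.

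\begin{corollary}
On the $k$-regular tree with $k\ge3$, if $R_n=o(\log n)$, then
\[
T^*\approx\max_{v\in V_n}\E_v[T_n]\approx\frac{\log\log n}{\log(k-1)} .
\]
\end{corollary}

\begin{proof}
Counting the vertices at distance $s$ from $v$ in the directions away from $u$, we get
\[
(k-1)^s\le a_{vu}(s)\le b(s)\le3(k-1)^s .
\]
Hence $\log b(R_n)=o(\log n)$, and $F_{vu}(z)=\log z/\log(k-1)+O(1)$ uniformly in $u,v$. Apply the two theorems.
\end{proof}

\begin{corollary}
Let $G=\mathbb Z$ and let $V_n$ be an interval. If $R_n=o(\sqrt{\log n})$, then
\[
\frac{\log n}{(2R_n+1)\KL}\lesssim T^*\lesssim\frac{\log n}{(R_n+1)C}.
\]
If $R_n/\sqrt{\log n}\to\infty$ and $\log R_n=o(\log n)$, then
\[
\sqrt{(\log n)/\KL}\lesssim T^*\lesssim\sqrt{(\log n)/C}.
\]
\end{corollary}

\begin{proof}
With $r=d(u,v)$ we have $a_{vu}(s)=\min\{2s+1,r\}$. The maxima in the two theorems are therefore attained at $r=2R_n+1$ and $r=R_n+1$. As $z\to\infty$, we have $F_{vu}(z)\sim z/r$ if $r^2/z\to0$, and $F_{vu}(z)\sim\sqrt z$ if $r^2/z\to\infty$.
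\end{proof}

In \cite{SP} these two distances are written as $2R_n$ and $R_n$, which is equivalent when $R_n\to\infty$.

\section{Conclusion}

Both runtime bounds follow from the fixed-time inequalities \eqref{eq:change} and \eqref{eq:bhat}. The lower bound with any factor $\theta<1$ inside $F_{vu}$ and the upper bound hold on every graph allowed in \cite{SP}. The factor $\theta$ can be removed on trees and lattices, but not in general. The example below is not designed to be vertex-transitive, and we do not know whether $\theta$ can be removed on all vertex-transitive graphs satisfying \eqref{eq:assume}.

\appendix[The continuity condition cannot be dropped]

\begin{proposition}\label{prop:example}
Let $Q_0=N(0,1)$, $Q_1=N(1,1)$ and $R_n=1$. There is a connected graph of bounded degree satisfying \eqref{eq:assume} such that, for every $\alpha\in(0,1)$,
\[
\liminf_{n\to\infty}\ T^*/\Phi_n(1)\le7/8
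\]
as $V_n$ runs through the balls about a fixed vertex.
\end{proposition}

\begin{proof}
We arrange that $f_{vu}$, for the hardest pair, stalls for a long time just below the threshold. With probability about one half, the noise then carries $Z_{vu}$ over the threshold early.

\emph{Step 1: Thin trees.} Call a tree \emph{thin} if every sphere of radius $s$ in it has at most $8\cdot2^s$ vertices. Given integers $m_0=1$ and $m_s\in[2^s,2^{s+1}]$, there is a thin rooted tree with $m_s$ vertices at depth $s$.

To build it, number each level from $1$, and give vertex $i$ at depth $s+1$ the parent $\lceil im_s/m_{s+1}\rceil$. The children of an interval of $k$ vertices at depth $s$ form an interval of at most $km_{s+1}/m_s+1$ vertices. So the descendants of a vertex at depth $s$ fill at most a fraction $\sum_{i\ge s}1/m_i\le2^{1-s}$ of any level, and at most $4\cdot2^j$ of them lie $j$ levels below it. A path goes up and then down, so a sphere of radius $r$ has at most $\sum_{j\le r}4\cdot2^j<8\cdot2^r$ vertices.

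We also need one irregular tree. Let $\mu_s=2^{s-L}$ if $L\le s<2L$ for some $L\in\{4,4^2,4^3,\dots\}$, and let $\mu_s=1$ otherwise. Since $\mu_{s+1}\le2\mu_s$, there is a tree $B$ with root $o$, level sizes $\mu_s$, and at most two children per vertex. It too is thin.

\emph{Step 2: A tree with edge colors $0,\dots,12$.} Start from $B$, in color $0$. Suppose that a vertex $x$ so far lies in just one thin tree, with $\sigma_s$ vertices at distance $s$ from $x$. For each $s\ge1$, write $24\cdot2^s-\sigma_s$ as a sum of twelve integers in $[2^s,2^{s+1}]$. Attach twelve new thin trees rooted at $x$ with these level sizes, one in each remaining color. Do this at every vertex, including the new ones, and call the resulting tree $H$.

Let $E_c(x,s)$ be the set of endpoints of paths from $x$ with $s$ edges, all of color $c$. By construction,
\begin{equation}\label{eq:paths}
\sum_c|E_c(x,s)|=24\cdot2^s\qquad(x\in H,\ s\ge1).
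\end{equation}
In particular, $H$ is $48$-regular.

\emph{Step 3: The graph.} For $x\ne o$, let $W_x$ be the set of $p=(p_0,\dots,p_{12})\in\mathbb F_2^{13}$ with $p_0+\dots+p_{12}=0$. Define $W_o$ by $p_1+\dots+p_{12}=0$ instead. Define $\kappa(p)\in\mathbb F_2^3$ by
\[
\kappa_i(p)=p_0+p_{3i-2}+p_{3i-1}+p_{3i},\qquad i=1,2,3 .
\]
Every nonempty sum of $\kappa_1,\kappa_2,\kappa_3$ and the parity check of $W_x$ involves at least three coordinates. Hence, for $c\ne c'$, the linear map $p\mapsto(p_c,p_{c'},\kappa(p))$ sends $W_x$ onto $\mathbb F_2^5$.

The vertices of $G$ are the pairs $(x,p)$ with $x\in H$ and $p\in W_x$. Write $\|\cdot\|$ for Hamming weight. Distinct vertices $(x,p)$ and $(y,q)$ are adjacent if $\|\kappa(p)-\kappa(q)\|\le1$ and either $x=y$, or $xy$ is an edge of some color $c$ and $p_c=q_c$.

For $s\ge1$, we claim that $(y,q)\in\N_{(x,p)}(s)$ if and only if
\begin{enumerate}
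\item[(i)] $d_H(x,y)\le s$ and $\|\kappa(p)-\kappa(q)\|\le s$, and
\item[(ii)] $q_c=p_c$ whenever $y\in E_c(x,s)$.
\end{enumerate}
These conditions are necessary, since each step moves by at most one in $H$ and in $\mathbb F_2^3$, and a walk reaching $E_c(x,s)$ in $s$ steps uses only edges of color $c$.

Conversely, take the $s$-step walk in $H$ that follows the path from $x$ to $y$ and then pauses. Take also an $s$-step walk from $\kappa(p)$ to $\kappa(q)$ in the cube, with pauses allowed. Give each edge of the path a bit, to serve as the coordinate of its color at both ends. Consecutive edges of the same color must get the same bit, the first bit must agree with $p$, and if there is no pause the last must agree with $q$. Condition (ii) makes this possible. At each intermediate step we have now prescribed $\kappa$ and at most two coordinates, and these values can be realized by surjectivity. This proves the claim.

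Let $\pi_s$ be the fraction of $\mathbb F_2^3$ with weight at most $s$, and let $b_H(s)$ be the size of a ball of radius $s$ in $H$. By the claim and \eqref{eq:paths}, every ball of radius $s\ge1$ in $G$ has
\[
2^{12}\,\pi_s\,\big(b_H(s)-12\cdot2^s\big)
\]
vertices. Thus $a_{vu}=a_{uv}$. Now let $v=(x,p)$ and $u=(x',p')$ be distinct. There are three cases.
\begin{itemize}
\item If $x\ne x'$, then $a_{vu}(s)\ge47^s$, by counting the vertices of $H$ within distance $s$ of $x$ but not of $x'$.
\item If $x=x'$ and $p_c\ne p'_c$ for one of the twelve colors attached at $x$, then $a_{vu}(s)\ge|E_c(x,s)|\ge2^s$.
\item Otherwise the parity checks force $x=x'=o$, with $p,p'$ differing only in coordinate $0$. Call such vertices \emph{twins}. They satisfy $d(u,v)=3$ and $a_{vu}(s)\ge\mu_s$, and $a_{vu}(s)=2^{11}\mu_s$ for $s\ge3$.
\end{itemize}
So \eqref{eq:assume} holds, and each vertex has at most one twin.

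\emph{Step 4: The runtime.} Here $\xi\sim N(1,2)$ and $\KL=1$. Write $f$ for $f_{vu}$ when $u,v$ are twins, and let $L\to\infty$ through powers of $4$. Then $f(2L)$ is of order $2^L$, while $f(4L)=f(2L)+O(L)$.

Let $V_n$ be the smallest ball about a fixed twin for which $h\ge f(4L)$. Degrees are bounded, so $h=f(4L)+O(1)$. Twins are at distance $3>2R_n$, and therefore $\Phi_n(1)\ge4L$.

Run the MSPRT with radius $0$, which also satisfies \eqref{eq:class} for radius $1$. For any $v\in V_n$,
\[
\PP_v(T_n>2L)\le\sum_{u\in V_n\setminus\{v\}}\PP_v\big(Z_{vu}(2L)<h\big).
\]
A twin contributes $1/2+o(1)$, because $Z_{vu}(2L)$ is Gaussian with mean $h-O(L)$ and variance of order $2^L$. Every other $u$ has $f_{vu}(2L)\ge4^L$. By \eqref{eq:bhat}, these vertices contribute at most $\exp(3h/2-2C\cdot4^L)=o(1)$ in total.

Finally, every pair has $f_{vu}(5L+i)\ge2^{L+i}$ for $0\le i<3L$. As $\log n=O(2^L)$, the time $t_0$ in \eqref{eq:tail} is at most $5L+O(1)$. Sum $\PP_v(T_n>t)$ over the ranges $t<2L$, $2L\le t<t_0$ and $t\ge t_0$. Uniformly in $v$,
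\[
\E_v[T_n]\le2L+\big(\tfrac12+o(1)\big)\big(3L+O(1)\big)+o(1).
\]
Hence $T^*\le(7/2+o(1))L\le(7/8+o(1))\,\Phi_n(1)$.
\end{proof}

\end{document}
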